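# Above the testing floor: the sharp exponent of honest one-sided adaptation under multivariate concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

An honest threshold at a fixed test point must exceed the oracle quantile by the Le Cam floor, the largest upward shift that the data cannot detect. Under a shape constraint this floor varies with the baseline, and one may hope for a single procedure that tracks it. We show that this is impossible for bounded concave conditional quantiles in $d\ge2$ covariates, and we find the exponent that can be achieved. In Gaussian regression, over baselines with floor $O(n^{-a})$, where $1/(d+2)<a\le1/2$, the best worst-case excess is $n^{-b(a)+o(1)}$, with

$$b(a)=\frac{d-1+2(d+1)a}{d(d+3)}<a .$$

Each baseline separately admits an honest threshold with excess $O(n^{-a})$. One sign-test threshold attains all the exponents $b(a)$ at once. It is honest at every $n$, for every design and every score law with a concave quantile. Its rate needs a design density bounded below and linear growth of the score distribution at the quantile. When honesty is required over unknown noise laws and $d\ge6$, the floor is missed by a power of $n$ even at the single known baseline $-|x|$.

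## 1 One floor, many baselines

Let $(X_i,R_i)_{i\le n}$ be an i.i.d. calibration sample. The covariates lie in the open unit ball $B\subset\mathbb R^d$, with $d\ge2$, and the test point is $x_0=0$. Scores are real valued, so a positive score may be read on the log scale. Put $\tau=1-\alpha\in(0,1)$, and let $\theta(x)$ be the conditional $\tau$-quantile of the score.

**Definition 1 (Honest threshold).** Fix $0<\eta<\frac12$. A statistic $T_n$ is honest over a class of laws if

$$\mathbb P\{T_n\ge\theta(0)\}\ge1-\eta \tag{1}$$

for every law in the class. Its excess is $S_\theta(T_n)=\mathbb E\,(T_n-\theta(0))_+$.

This training-conditional guarantee (Vovk, 2012) is the subject of the note on honest local coverage from which we start, cited as HLC. That note traces the cost of (1) to one alternative that cannot be told from the baseline. Over Hölder balls such an alternative exists even at a constant baseline, which rules out adaptation, as in Low (1997). HLC leaves open what happens under shape constraints, which remove those alternatives. We ask whether indistinguishability of two laws is then still the whole cost.

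Write $\Theta_\gamma$ for the concave functions on $B$ with $|\theta|\le\gamma$, and $\|\cdot\|$ for the $L^2$ norm under the uniform law on $B$. The *floor* at a baseline $\theta\in\Theta_1$ is

$$\omega_n(\theta)=\sup\{\theta'(0)-\theta(0):\ \theta'\in\Theta_2,\ n\|\theta'-\theta\|^2\le1\}. \tag{2}$$

Its order ranges from $n^{-1/2}$ to $n^{-1/(d+2)}$. In Gaussian regression a threshold built for one baseline attains the floor there. Theorems 6 and 8 show that, in the worst case at each level of the floor and up to a factor $n^{o(1)}$, a threshold serving all baselines attains instead

$$r_n(\theta)=n^{-2/(d+3)}\,\bigl(n\,\omega_n(\theta)^2\bigr)^{(d+1)/(d(d+3))}. \tag{3}$$

If $\omega_n=n^{-a}$, then $r_n=n^{-b(a)}$. By reflection, the same results hold for lower confidence bounds in convex regression.

The closest earlier result points the other way. For convex regression in one covariate, Cai, Low and Xia (2013) construct a two-sided interval within a constant of the local modulus at every function. Dümbgen (2003) gives adaptive shape-constrained bands. Datta, Mukherjee and Sen (2024) extend those bands to several covariates, adapting to Hölder smoothness and intrinsic dimension. Kwon and Kwon (2020) treat adaptation between monotone Hölder classes. These papers do not compare a multivariate one-sided bound with its own floor at each function.

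The side matters. At the cone $\theta(x)=-|x|$ the apex can be lowered undetectably by order $n^{-1/(d+2)}$, but raised only by order $n^{-1/2}$. Two-sided length is dominated by the first quantity and hides the effect studied here.

## 2 Assumptions

Honesty of our procedure uses only the first assumption. Its rate also uses the second.

**Assumption 1 (Concave quantile).** There is a concave $\theta:B\to\mathbb R$ with $F(\theta(x)\mid x)=\tau$ for every $x$, where $F(\cdot\mid x)$ is the conditional distribution function of the score.

**Assumption 2 (Regular baseline).** We have $\theta\in\Theta_1$, the design has a density at least $g_->0$ on $B$, and for some $c_0>0$,

$$|F(\theta(x)+u\mid x)-\tau|\ge c_0|u|\qquad(x\in B,\ |u|\le1).$$

The main lower bound is proved in the *Gaussian model*

$$X\ \text{uniform on }B,\qquad R=\theta(X)+Z-z_\tau,\qquad Z\sim N(0,1), \tag{4}$$

where $Z$ is independent of $X$ and $z_\tau=\Phi^{-1}(\tau)$. This is the lognormal example of HLC on the log scale. Honesty in this model means honesty over $\theta\in\Theta_2$, unless a smaller class is named. Lower bounds proved here apply to every larger model.

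We write $|\cdot|$ for Euclidean norm and for volume, and $\nu$ for the uniform law on the unit sphere $\mathbb S$. The positive constants $c,C$ may change between occurrences and never depend on $n$.

Concavity bounds $\theta(0)$ from above by extrapolation along rays. The error of that extrapolation is

$$\operatorname{gap}_\theta(x)=2\theta(x)-\theta(2x)-\theta(0)\ge0,\qquad x\in B/2 .$$

**Lemma 2 (Straight rays lower the floor).** For $\theta\in\Theta_1$ and any $J\subset B/2$ of positive volume,

$$\omega_n(\theta)\le\sup_J\operatorname{gap}_\theta+C_d\,(n|J|)^{-1/2}.$$

Moreover $n^{-1/2}\le\omega_n(\theta)\le C_d\,n^{-1/(d+2)}$.

*Proof.* Let $e=\theta'-\theta$ with $\theta'$ concave. Then

$$e(0)\le\operatorname{gap}_\theta(x)+2e(x)-e(2x). \tag{5}$$

Average over $J$ and apply Cauchy–Schwarz. Every $\theta\in\Theta_1$ is $4$-Lipschitz on $B/2$, so the ball $J$ of radius $n^{-1/(d+2)}/4$ gives the general upper bound. A constant shift gives the lower bound. ∎

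The floor is the right benchmark for one baseline. This follows from the modulus theory of Donoho (1994), Cai and Low (2004) and Armstrong and Kolesár (2018). We include the random-design proof.

**Proposition 3 (One baseline at a time).** In the Gaussian model, for each $\theta\in\Theta_1$, the infimum of $S_\theta(T_n)$ over honest $T_n$ lies between $c_\eta\omega_n(\theta)$ and $C_\eta\omega_n(\theta)$.

*Proof.* Write $\omega=\omega_n(\theta)$. Take $\theta'$ as in (2) with $\theta'(0)-\theta(0)\ge\omega/2$, and put $s=\frac12-\eta$. By Pinsker's inequality, the sample laws under $\theta$ and $\theta+s(\theta'-\theta)$ are within $s/2$ in total variation. Honesty under the second gives $\mathbb P_\theta\{T_n\ge\theta(0)+s\omega/2\}>\frac12$.

Conversely, in $L^2\times\mathbb R$ separate the convex set $\{(\theta'-\theta,y):\theta'\in\Theta_2,\ y\le\theta'(0)-\theta(0)\}$ from the open convex set $\{(v,y):\|v\|<n^{-1/2},\ y>\omega\}$. The first contains the origin, so the separating functional has a nonzero $y$-coefficient. Hence there is $w$ with $\|w\|\le\sqrt n\,\omega$ and

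$$\theta'(0)\le\theta(0)+\omega+\langle w,\theta'-\theta\rangle\qquad(\theta'\in\Theta_2).$$

The statistic $n^{-1}\sum_iw(X_i)(R_i+z_\tau-\theta(X_i))$ is unbiased for the inner product, with variance at most $10\omega^2$. Add $\theta(0)+(1+\sqrt{10/\eta})\,\omega$ to it. The result is honest by Chebyshev's inequality, and its excess at $\theta$ is at most $(2+\sqrt{10/\eta})\,\omega$. ∎

## 3 The lower bound

We construct baselines with many straight rays, and therefore a low floor, in directions that the data cannot locate. Moment matching hides those directions. This device goes back to Lepski, Nemirovski and Spokoiny (1999). Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018) use it for testing convex hypotheses.

Concavity adds a difficulty. Near the apex, neighbouring directions cannot vary independently, and the region where they merge can reveal $\theta(0)$. We therefore merge directions in stages, along a tree, and match moments at every stage.

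Fix a rooted tree $\mathcal T$ of depth $D$ and an even integer $M\ge2$. Write $\varnothing$ for the root and $|v|$ for the depth of a node. For $i\in\{0,1\}$, the prior $\Pi_i$ gives the root the label $k_\varnothing=i$. It then labels children, independently given their parents, by $k_v=M^{|v|-1}Z_v$. Here $Z_v$ is $\mathrm{Binomial}(M,\frac12)$, conditioned to be even if the parent's label is zero and odd otherwise. Under either prior,

$$k_\varnothing\in\{0,1\},\qquad k_{\mathrm{parent}(v)}\le k_v\le M^{|v|}. \tag{6}$$

Under $\Pi_0$ a node at depth $D$ has label zero with probability $2^{-(M-1)D}$. Under $\Pi_1$ the $Z_v$ are i.i.d. and odd.

**Lemma 4 (The root can be hidden).** Let $\theta_k=\theta^\circ+\sum_vk_v\psi_v$, where $\sup|\psi_v|\le\lambda$ and $n\|\psi_v\|^2\le\lambda^2$ for all $v$. Let $Q_i$ be the law of the sample from (4) with $\theta=\theta_k$ and $k\sim\Pi_i$. Then

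$$\mathrm{TV}(Q_0,Q_1)\le C_{D,M}\,(\lambda+\#\mathcal T\,\lambda^M).$$

*Proof.* Put $W_v^2=\sum_i\psi_v(X_i)^2$. The inequality $e^y\le1+2y$ on $[0,1]$ gives $\mathbb E\exp(W_v^2/\lambda^2)\le e^2$. Thus $\mathbb EW_v^p\le C_p\lambda^p$ for every $p\ge1$.

List the non-root nodes with children before parents. Starting from $\Pi_0$, replace each $Z_v$ in turn by an independent odd one. The intermediate fields need not be concave. When $v$ is reached, its children no longer depend on it. Condition on the design and on all other labels, whose joint law is unaffected by this step.

The step either changes nothing or switches $Z_v$ from even to odd. In the second case the two densities of the score vector differ by

$$2^{1-M}\sum_{j=0}^M(-1)^j\binom Mj\,\phi_n(y-\mu-jw),\qquad |w|=M^{|v|-1}W_v,$$

where $\phi_n$ is the standard Gaussian density on $\mathbb R^n$, and $\mu,w$ are fixed by the conditioning. An $M$th difference is an average of $M$th directional derivatives, so this function has $L^1$ norm at most $C_M|w|^M$. Each step therefore costs at most $C\lambda^M$ in total variation.

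The last prior differs from $\Pi_1$ only at the root. Changing that label shifts a Gaussian mean by a vector of length $W_\varnothing$, which costs at most $C\lambda$. ∎

**Lemma 5 (Trees fit inside convex functions).** Fix $D$ and $M$. There are constants $c,C,\Lambda$, depending only on $(d,D,M)$, with the following property. For $0<\lambda\le1/8$ and $\delta=\lambda^D$, there is a tree with at most $C\delta^{-(d-1)}$ nodes and all leaves at depth $D$, together with caps $C_v\subset\mathbb S$ for $v\ne\varnothing$ and functions $f_k=f^\circ+\sum_vk_v\Psi_v$ on $\mathbb R^d$, such that:

1. $C_v$ has radius $\lambda^{|v|}$. The caps are nested along the tree and disjoint at each depth. The leaf caps have total measure at least $c$.
2. $\sup|\Psi_v|\le\delta^2$ and $\int\Psi_v^2\le C\delta^{d+3}\lambda^{-(d-1)}$.
3. Under (6), $f_k$ is convex, $f_k(0)=-\delta^2k_\varnothing$, and $|f_k(x)|\le C(1+|x|)$.
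4. Under (6), $\bigl|f_k(x)-\Lambda|x|\bigr|\le C\delta^2$ for $|x|\le\frac12$. On that ball the difference vanishes along every ray through the cap of a leaf with label zero.

*Proof.* *The tree.* Put $\delta_j=\lambda^j$, and use chordal distance on $\mathbb S$. The children of the root are centred at a maximal set of points more than $8\delta_1$ apart. The children of a node at depth $j\ge1$ with centre $u_v$ are centred at a maximal set of points within $\delta_j/2$ of $u_v$ and more than $8\delta_{j+1}$ apart. Let $C_v$ be the cap of radius $\delta_{|v|}$ about $u_v$.

At each depth, the caps with four times this radius are disjoint and lie inside their parents' caps. By maximality, the children's caps fill a fraction at least $c_d$ of the parent's cap, or of $\mathbb S$ for the root. This proves (1) and the node count.

*The functions.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ equal to one for $|z|\le1$ and zero for $|z|\ge2$. Put $A_0=k_\varnothing$ and $\chi_\varnothing=1$. For $j=|v|\ge1$ and $u\in\mathbb S$, put

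$$\chi_v(u)=\psi\Bigl(\frac{u-u_v}{2\delta_j}\Bigr),\qquad A_j=M^j-\sum_{|v|=j}(M^j-k_v)\chi_v,$$

$$\varphi_j=A_j-A_{j-1},\qquad\beta_j(u)=\Bigl\{1-\sum_{|v|=j}\psi\Bigl(\frac{u-u_v}{\delta_j}\Bigr)\Bigr\}^2 .$$

Assume (6). On the support of $\chi_v$ we have $A_{j-1}=k_{\mathrm{parent}(v)}\le k_v\le A_j$. Off these supports $A_j=M^j\ge A_{j-1}$. Also $\varphi_j$ is locally constant wherever $\beta_j<1$. Hence, with derivatives taken on the sphere,

$$\varphi_j\ge0,\qquad|\nabla\varphi_j|+|\nabla\beta_j|\le\frac{C\sqrt{\beta_j}}{\delta_j},\qquad|\nabla^2\varphi_j|+|\nabla^2\beta_j|\le\frac C{\delta_j^2}. \tag{7}$$

Let $\rho_j=\delta^2/\delta_j^2$, so that $\rho_1<\dots<\rho_D=1$. Define the radial profiles

$$h_1(z)=(1-z)_+^3-1,\qquad h_2(z)=-\frac z{1+z}.$$

Let $\xi$ be smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Let $\Upsilon$ be smooth, convex and Lipschitz, zero on $[0,\frac12]$, with $\Upsilon''\ge1$ on $[1,2]$. For $x=ru$ set

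$$f_k(x)=\Lambda\{r+\Upsilon(r)\}-\delta^2k_\varnothing+\delta^2\sum_{j=1}^D\Bigl\{\varphi_j(u)h_1\Bigl(\frac r{\rho_j}\Bigr)+\beta_j(u)h_2\Bigl(\frac r{\rho_j}\Bigr)\Bigr\}+\delta^2A_D(u)\xi(r). \tag{8}$$

This function is $C^2$ away from the origin. It is continuous at the origin, with value $-\delta^2k_\varnothing$. All terms after the first are $O(\delta^2)$. On the cap of a leaf with label zero, every $A_j$ and $\beta_j$ vanishes. This proves (4), and all of (3) except convexity.

*Convexity.* The Hessian of a product $\varphi(u)h(r)$, evaluated at the vector $su+y$ with $y\perp u$, is

$$\varphi h''s^2+2(h/r)'\,s\,\nabla\varphi\cdot y+\frac h{r^2}\nabla^2\varphi(y,y)+\frac{\varphi h'}r|y|^2 .$$

Both profiles satisfy $|h_i(z)/z|+|h_i'(z)|\le C$ and $|(h_i(z)/z)'|\le C(1+z)^{-2}$. Further, $h_1''\ge0$ and $h_2''=2(1+z)^{-3}$. Put $z=r/\rho_j$ and use (7) with $\delta^2/\rho_j=\delta_j^2$. The $j$th summand of (8), including its factor $\delta^2$, has Hessian at least

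$$\frac{2\delta_j^2\beta_j\,s^2}{\rho_j(1+z)^3}-\frac{C\delta_j\sqrt{\beta_j}\,|s||y|}{\rho_j(1+z)^2}-\frac{C|y|^2}r\ \ge\ -\frac{C|y|^2}{\rho_j(1+z)}-\frac{C|y|^2}r\ \ge\ -\frac{C|y|^2}r .$$

The first inequality completes the square in $s$.

The last term of (8) vanishes for $r\le1$. Its Hessian is at least $-C(s^2+|y|^2)$ for $1\le r\le2$, and at least $-C|y|^2/r$ for $r\ge2$. The first term has Hessian at least $\Lambda\Upsilon''s^2+\Lambda|y|^2/r$. A large constant $\Lambda$ therefore makes the total nonnegative. So $f_k$ is convex on every line missing the origin, and by continuity on every line, since $d\ge2$.

*Size of each label's effect.* Put $m_0=0$, $m_j=(1-r/\rho_j)_+^3$ for $1\le j\le D$, and $m_{D+1}=1-\xi$. Summation by parts writes the label-dependent part of (8) as $\delta^2\sum_{j=0}^DA_j(m_j-m_{j+1})$. Thus

$$\Psi_v=\delta^2\chi_v\,(m_j-m_{j+1}),\qquad j=|v| .$$

This is bounded by $\delta^2$. For $j=D$ its support has volume at most $C\delta^{d-1}$. For $j<D$ the volume is at most

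$$C\delta_j^{d-1}\rho_{j+1}^d=C\lambda^{-(d-1)}\delta^{d-1}(\delta/\delta_{j+1})^{d+1}\le C\lambda^{-(d-1)}\delta^{d-1}.$$

This proves (2). ∎

**Theorem 6 (No honest threshold tracks the floor).** Let $d\ge2$, $1/(d+2)<a\le\frac12$ and $\varepsilon>0$. There is $C$ such that, for all large $n$ and every $T_n$ honest in the Gaussian model, some $\theta\in\Theta_1$ satisfies

$$\omega_n(\theta)\le Cn^{-a},\qquad\mathbb P_\theta\{T_n-\theta(0)\ge n^{-b(a)-\varepsilon}\}\ge1-\eta-\varepsilon. \tag{9}$$

More precisely, fix $0<\gamma\le1$ and a Borel set $\Gamma\subset\mathbb S$ with $\nu(\Gamma)>0$, and let the constants depend on them. Put $\rho=n^{-(1-2a)/d}$. Honesty is needed only over $\Theta_\gamma$, and $\theta$ can be chosen in $\Theta_\gamma$ with $\theta(0)=0$. On the ball $|x|<\rho/4$ it satisfies $\operatorname{gap}_\theta\le n^{-b(a)}$, and the gap vanishes in all directions of a set $G\subset\Gamma$ with $\nu(G)\ge1/C$.

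*Proof.* *Scales.* The number $N=n\rho^{d+2}\le n$ is a positive power of $n$, and $\rho N^{-2/(d+3)}=n^{-b(a)}$. Given $D$, take $M=2dD$, and define $\lambda$ and $\delta=\lambda^D$ by $N\delta^{d+3}=\lambda^{d+1}$. Then $\lambda\to0$ and

$$\delta^2=N^{-2/(d+3-(d+1)/D)} .$$

Hence $\rho\delta^2=o(n^{-b(a)})$. Fix $D$ so large that $\rho\delta^2\ge n^{-b(a)-\varepsilon/2}$. Set

$$\theta_k(x)=-c_1\rho\,f_k(x/\rho),$$

where the constant $c_1\le1$ is small enough that $\theta_k\in\Theta_\gamma$ under (6). Then $\theta_k(0)=c_1\rho\delta^2k_\varnothing$.

*Indistinguishability.* The coefficient $\psi_v$ of $k_v$ in $\theta_k$ satisfies $\sup|\psi_v|\le\lambda$ and

$$n\|\psi_v\|^2\le CN\delta^{d+3}\lambda^{-(d-1)}=C\lambda^2 .$$

Lemma 4 gives $\mathrm{TV}(Q_0,Q_1)\le C(\lambda+\lambda^{M-D(d-1)})\to0$.

*A low floor.* By averaging over rotations, we may rotate the construction so that the leaf caps cover a part of $\Gamma$ of measure at least $c\,\nu(\Gamma)$. Let $G$ be the part of $\Gamma$ covered by leaves with label zero. Under $\Pi_0$ the mean of $\nu(G)$ is bounded below by a positive constant.

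The variable $\nu(G)\le1$ is a sum of independent nonnegative contributions, one for each node at depth one. Each contribution is at most $C\lambda^{d-1}$, so the variance is at most $C\lambda^{d-1}$. Therefore $\nu(G)\ge1/C$ with probability tending to one.

On that event, Lemma 5(4) gives both statements about the gap. Lemma 2 with $J=\{ru:u\in G,\ r<\rho/4\}$ gives $\omega_n(\theta_k)\le C(n\rho^d)^{-1/2}=Cn^{-a}$.

*Inflation.* Honesty gives $Q_1\{T_n\ge c_1\rho\delta^2\}\ge1-\eta$. The same event has $Q_0$-probability at least $1-\eta-o(1)$. Discard the labels with $\nu(G)<1/C$, which have prior mass $o(1)$. Some remaining $\theta_k$ satisfies (9). ∎

## 4 Attainability from signs alone

We invert a multiscale sign test, as Dümbgen (2007) does for convex median curves in one covariate. The new ingredient is the geometric bound in Lemma 7.

For an ellipsoid $A\subset B$, let $N(A)$ count the design points in $A$, and put

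$$Z_A(h)=\sum_{i:X_i\in A}\bigl(\mathbf 1\{R_i\le h(X_i)\}-\tau\bigr).$$

With $v_d=(d+1)(d+2)/2$ and $\kappa_n^2=\frac12\log\{2(n+1)^{v_d}/\eta\}$, define

$$\widehat T_n=\sup\bigl\{h(0):\ h\text{ concave on }B,\ \ |Z_A(h)|\le\kappa_n\sqrt{N(A)}\text{ for all ellipsoids }A\subset B\bigr\}, \tag{10}$$

where $\sup\emptyset=-\infty$. The only inputs are the data, $\alpha$ and $\eta$.

We use three classical facts about a convex body $K\subset\mathbb R^m$ (Schneider, 2014).

- *John:* $K$ contains an ellipsoid whose $m$-fold dilate about its centre contains $K$.
- *Minkowski–Radon:* if the centroid of $K$ is $0$, then $-K\subset mK$.
- *Mahler:* if $0$ is interior to $K$, its polar satisfies $|K||K^\circ|\ge c_m$.

The next proof borrows centred sections from Caffarelli (1992). Trading volume against slope volume through Mahler's inequality is an idea used in polytope approximation by Arya, da Fonseca and Mount (2012).

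**Lemma 7 (A low floor yields one large, nearly flat sector).** Let $\theta\in\Theta_1$, $\omega=\omega_n(\theta)$ and $2\omega\le\Delta\le1$. There are a convex body $K\subset B$ containing $0$ and an affine $\ell$ with $\ell(0)=\theta(0)$ such that

$$\sup_K|\theta-\ell|\le3\Delta,\qquad|K|\ge c_d\,\Delta^{(d-1)/2}(n\omega^2)^{-(d+1)/(2d)} .$$

*Proof.* Put $f=\theta(0)-\theta$ and $t=2\omega$. The function $f$ is convex, vanishes at $0$, and is $L$-Lipschitz on $\{|x|\le\frac34\}$ with $L=8$.

*The visible set is large.* Let $V$ consist of those $x\in B$ for which some $q\in\mathbb R^d$ satisfies

$$f(x)\le q\cdot x,\qquad q\cdot y\le f(y)+t\quad\text{for all }y\in B. \tag{11}$$

This set is relatively closed and star-shaped about $0$.

Let $f_t$ be the supremum of the affine minorants of $f$ whose value at $0$ is at most $-t$. Then $f-t\le f_t\le f$ and $f_t(0)=-t$. If $x\notin V$, a supporting plane of $f$ at $x$ has value below $-t$ at $0$, since otherwise its slope would satisfy (11). So $f_t=f$ off $V$.

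The function $\theta(0)-f_t$ belongs to $\Theta_2$ and exceeds $\theta$ at $0$ by $t>\omega$. Definition (2) forces $|V|\ge c/(n\omega^2)$.

*A good slice.* Let $V_0=V/4\subset V$, and define $h$ by $(2h)^d=|V_0|/2$. At least half of $V_0$ lies outside $[-h,h]^d$. Thus, for some coordinate $i$,

$$\int_{|s|>h}|V_0\cap\{x_i=s\}|\,ds\ge\frac{|V_0|}{2d},$$

where slices carry $(d-1)$-dimensional volume. Since $\int_{|s|>h}s^{-2}ds=2/h$, some slice $W=V_0\cap\{x_i=s\}$ satisfies

$$s^2|W|\ge c\,|V|^{1+1/d}. \tag{12}$$

Let $H=\{x_i=s,\ |x|\le\frac34\}$, viewed as a ball in $\mathbb R^{d-1}$. Points of $W$ are at distance at least $\frac12$ from its boundary.

*Centred sections.* For $x\in W$, choose $p_x\in\mathbb R^{d-1}$ to minimize the coercive function

$$p\mapsto\int_{H-x}\bigl(\Delta+p\cdot v+f(x)-f(x+v)\bigr)_+^2\,dv .$$

Put $g_x(v)=f(x+v)-f(x)-p_x\cdot v$ and $S_x=\{v\in H-x:g_x(v)\le\Delta\}$. The first-order condition says that the $d$-dimensional convex body $\{(v,z):v\in S_x,\ 0\le z\le\Delta-g_x(v)\}$ has its centroid above $v=0$. Minkowski–Radon and projection give $-S_x\subset dS_x$.

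If $|p_x|>L$, then $v=p_x/(2|p_x|)$ lies in $S_x$. Hence so does $-v/d$, which gives $|p_x|\le L+2d$. It follows in all cases that $S_x$ contains a ball of radius $c\Delta$ about $0$. The sets $p_x+\frac\Delta2S_x^\circ$ therefore lie in one ball $\{|p|\le C\}$.

*Some section is large.* Let $m=\sup_{x\in W}|S_x|$. Consider the Borel set $\mathcal G$ of pairs $(x,p)$ with $x\in W$, $|p|\le C$ and

$$\bigl|\{y\in H:f(y)-p\cdot y\le f(x)-p\cdot x\}\bigr|\le m .$$

For fixed $p$, the admissible $x$ lie in a nested union of sublevel sets, each of volume at most $m$. Thus $|\mathcal G|\le Cm$.

Now fix $x\in W$ and $p\in p_x+\frac\Delta2S_x^\circ$. If $v\in(H-x)\setminus S_x$, convexity gives $\Delta v/g_x(v)\in S_x$. Therefore $(p-p_x)\cdot v\le g_x(v)/2$, and so $f(x+v)-f(x)-p\cdot v>0$. The sublevel set above is thus contained in $x+S_x$, and $(x,p)\in\mathcal G$.

Mahler's inequality now gives $|\mathcal G|\ge c|W|\Delta^{d-1}/m$. Comparing the two bounds, some $x\in W$ has

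$$|S_x|\ge c\,(|W|\Delta^{d-1})^{1/2}. \tag{13}$$

*The sector.* For this $x$ take $q$ from (11), and put $F(y)=f(y)-q\cdot y$. Then $F\ge-t$ on $B$, $F(0)=0$ and $F(x)\le0$. If $v\in S_x/d$, both $v$ and $-v$ lie in $S_x$. Hence $F(x+v)+F(x-v)\le2\Delta$, so $F(x+v)\le3\Delta$.

By convexity, $|F|\le3\Delta$ on the convex hull $K$ of $0$ and $x+S_x/d$. Its volume is $|s||S_x|/d^d$. Combine (12), (13) and the lower bound on $|V|$, and take $\ell(y)=\theta(0)-q\cdot y$. ∎

**Theorem 8 (One threshold attains every exponent).** Under Assumption 1, $\widehat T_n$ is honest at every $n$, conditionally on the design. Under Assumptions 1 and 2, with $d\ge2$ and for all large $n$,

$$\mathbb P\bigl\{\widehat T_n-\theta(0)>C(\log n)^{2/(d+3)}\,r_n(\theta)\bigr\}\le C/n. \tag{14}$$

The constant $C$ and the required sample size depend only on $(d,\eta,g_-,c_0)$.

*Proof.* *Honesty.* Given the design, the indicators $\mathbf 1\{R_i\le\theta(X_i)\}$ are i.i.d. Bernoulli$(\tau)$. Ellipsoids have VC dimension at most $v_d$, so they cut out at most $(n+1)^{v_d}$ subsets of the design. By Hoeffding's inequality and a union bound, $\theta$ is admissible in (10) with probability at least $1-\eta$.

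*Sharpness.* Put $\Delta=(\log n)^{2/(d+3)}r_n(\theta)$. The bound $\omega_n(\theta)\le Cn^{-1/(d+2)}$ implies $c\,\omega_n(\theta)\le r_n(\theta)\le Cn^{-1/(d+2)}$. So Lemma 7 applies for large $n$. It supplies $K$ and $\ell$ with

$$n\Delta^2|K|\ge c\log n .$$

Use affine coordinates in which the John ellipsoid of $K$ is the unit ball. In these coordinates the test point is some $z_0$ with $|z_0|\le d$. Let $\mathcal A$ be the balls of radius $\frac18$ centred on a fixed finite $\frac18$-net of $\{|z|\le\frac34\}$ that includes the origin. Every half-space whose boundary meets $\{|z|\le\frac12\}$ contains a member of $\mathcal A$.

Each $A\in\mathcal A$ has design probability at least $c|K|$. Since $\Delta\to0$, Chernoff's inequality gives $N(A)\ge c\Delta^{-2}\log n$ for all these $A$, outside an event of probability $C/n$. Now apply Assumption 2 and Hoeffding's inequality given the design. For a large constant $C_1$, outside a further event of probability $C/n$,

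$$Z_A(\theta+C_1\Delta)>\kappa_n\sqrt{N(A)},\qquad Z_A(\theta-C_1\Delta)<-\kappa_n\sqrt{N(A)}\qquad(A\in\mathcal A).$$

Let $h$ be admissible in (10). Because $Z_A$ is monotone, each $A\in\mathcal A$ contains a point where $h<\theta+C_1\Delta$ and a point where $h>\theta-C_1\Delta$. Put $e=\ell-h$ and $\Delta'=(C_1+3)\Delta$. The convex function $e$ is at least $-\Delta'$ somewhere in each $A$, and at most $\Delta'$ somewhere in each $A$.

It follows that $e\le\Delta'$ on $\{|z|\le\frac12\}$. Otherwise a supporting plane would make $e>\Delta'$ throughout some member of $\mathcal A$. Choose $z$ with $|z|\le\frac18$ and $e(z)\ge-\Delta'$. The point $w=z+(z-z_0)/(4d)$ has $|w|\le\frac12$, and convexity gives

$$e(z_0)\ge(4d+1)e(z)-4d\,e(w)\ge-(8d+1)\Delta' .$$

In the original coordinates, $h(0)\le\theta(0)+(8d+1)\Delta'$. ∎

The honesty statement is conditional on the design, whereas (14) averages over it. The clipped threshold $\min(\widehat T_n,2)$ is honest whenever $\theta\in\Theta_2$. Under Assumption 2 its expected excess is at most $C(\log n)^{2/(d+3)}r_n(\theta)$. We make no claim about computing (10) efficiently.

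## 5 The sector reading

Define an effective radius $\rho$ by $\omega_n(\theta)=(n\rho^d)^{-1/2}$. Then

$$r_n(\theta)\asymp\inf_{\delta>0}\bigl\{\rho\delta^2+(n\rho^d\delta^{d-1})^{-1/2}\bigr\}.$$

The first term is the deviation of a round cone from a plane over a sector of radius $\rho$ and angle $\delta$. The second is the sampling error in that sector. A procedure that knows the baseline can pool all its straight rays. For a procedure that does not, pooling them gains at most a factor $n^{o(1)}$ over one sector, in the worst case.

**Corollary 9 (The price of adaptation).** In the Gaussian model with $d\ge2$,

$$\inf_{T_n\text{ honest}}\ \sup_{\theta\in\Theta_1}\ \frac{S_\theta(T_n)}{\inf_{T'_n\text{ honest}}S_\theta(T'_n)}=n^{\frac{d-1}{2(d+3)}+o(1)} .$$

*Proof.* By Proposition 3 the denominator has order $\omega_n(\theta)$. Theorem 6 with $a=\frac12$ gives the lower bound. The ratio $r_n/\omega_n$ decreases in $\omega_n$, and $\omega_n\ge n^{-1/2}$. The clipped threshold therefore gives the upper bound. ∎

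The exponent is $1/10$ for two covariates, $1/6$ for three and $1/4$ for five. It tends to $1/2$ as $d$ grows. The loss disappears at the hardest baselines, because $b(a)=a$ at $a=1/(d+2)$.

## 6 A fixed field: the loss recurs

The baseline in Theorem 6 changes with $n$. A gliding-hump argument removes that dependence, along a subsequence.

**Theorem 10 (One bad field for each procedure).** Let $d\ge2$, and let $T_n$ be honest in the Gaussian model for every $n$. There are a fixed $\theta\in\Theta_1$ and a sequence $n_i\to\infty$ such that $\omega_n(\theta)\le C\sqrt{\log n/n}$ for all large $n$, while

$$\liminf_{i\to\infty}\ \mathbb P_\theta\bigl\{T_{n_i}-\theta(0)\ge n_i^{-2/(d+3)-1/i}\bigr\}\ge1-\eta .$$

*Proof.* Write $b=2/(d+3)$, $G_0=\mathbb S$ and $n_0=1$. At stage $i$ put $\gamma_i=2^{-i}/n_{i-1}$. Suppose $\theta_l\in\Theta_{\gamma_l}$ with $\theta_l(0)=0$ have been chosen for $l<i$. Applying $T_n$ to scores shifted by $\sum_{l<i}\theta_l(X)$ gives a threshold honest over $\Theta_{\gamma_i}$.

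Apply Theorem 6 to this threshold with $a=\frac12$, $\varepsilon=1/i$, $\gamma=\gamma_i$ and $\Gamma=G_{i-1}$. Its constant does not depend on $n$. We can therefore choose $n_i\ge2n_{i-1}$ so large that the resulting $\theta_i$ and $G_i\subset G_{i-1}$ satisfy $\nu(G_i)\ge1/\log n_i$.

Let $\theta=\sum_i\theta_i\in\Theta_1$. The tail $\sum_{l>i}\theta_l$ is bounded by $2^{-i}/n_i$. It changes the law of $n_i$ observations by at most $2^{-i}$ in total variation. This proves the probability statement.

Given a large $n$, let $i$ be the last index with $n_i^b\le n$. On $J=\{ru:u\in G_i,\ r<\frac14\}$, the first $i$ summands have zero gap. The others have total gap at most $\sum_{l>i}n_l^{-b}\le C/n$. Since $|J|\ge c/\log n$, Lemma 2 gives the bound on the floor. ∎

## 7 Unknown noise: knowing the baseline is not enough

Proposition 3 uses the Gaussian form of the alternatives. A calibration guarantee should not depend on that form. Let $\mathcal P$ be the class of laws with uniform design that satisfy Assumption 1. Let $P_*$ be model (4) with $\theta_*(x)=-|x|$.

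The two-point floor at $P_*$ is still of order $n^{-1/2}$ in $\mathcal P$. To see this, let $P\in\mathcal P$ have quantile $\theta_*+e$ with $e(0)>0$. Comparing the conditional probabilities of $\{R\le\theta_*(x)+e(x)\}$ shows that the squared Hellinger distance from $P_*$ is at least $c\int_B\min(1,e^2)$. By (5), this is at least $c\min\{1,e(0)^2\}$. So single alternatives with $\sqrt n\,e(0)\to\infty$ are detectable.

**Theorem 11 (The floor fails at a known baseline).** Let $d\ge6$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, every $T_n$ honest over $\mathcal P$ satisfies

$$P_*^n\Bigl\{T_n-\theta_*(0)\ge c\,n^{-\frac{5d+3}{(d+2)(d+3)}}\Bigr\}\ge1-\eta-\varepsilon .$$

The exponent is below $\frac12$. Honesty is needed only over laws whose density ratio to $P_*$ lies in $[\frac12,\frac32]$.

The proof uses a collision argument of the kind found in distribution-free lower bounds (Lee and Barber, 2021). Here only observations very close to the quantile surface can collide.

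*Proof.* Take small numbers $0<t\le\sigma$, to be fixed below.

*Random cones.* Let $(u_j)$ be a maximal $\delta$-separated subset of $\mathbb S$, where $\delta^2=C_0\sigma$. With independent random signs $\epsilon_j$ and the bump $\psi$ of Lemma 5, set

$$s(u)=\sum_j\epsilon_j\psi\Bigl(\frac{u-u_j}\delta\Bigr),\qquad\theta_\epsilon(ru)=t-r\{1+\sigma s(u)\}.$$

The bumps have bounded overlap. Thus $|s|\le C$, $|\nabla^2s|\le C\delta^{-2}$, $\mathbb Es=0$ and $\mathbb Es^2\ge1$. For a large constant $C_0$ and small $\sigma$, the Hessian formula in Lemma 5 shows that $\theta_\epsilon$ is concave. Its value at $0$ is $t$.

Under $P_*$, the variable $U=\Phi(R+|X|+z_\tau)$ is uniform and independent of $X$. On this scale $\theta_\epsilon(x)$ corresponds to $\tau+\zeta$, where

$$\zeta=\Phi\bigl(z_\tau+t-\sigma|x|s(x/|x|)\bigr)-\tau .$$

Taylor expansion gives, with expectations over the signs,

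$$|\zeta|\le C(t+\sigma|x|),\qquad|\mathbb E\zeta|\le C(t+\sigma^2|x|^2),\qquad\mathbb E\zeta^2\ge c\,\sigma^2|x|^2. \tag{15}$$

*Conditional laws.* We give $U$ the conditional distribution function $y+G_0(x,y)+G_1(x,y)$, where $G_0$ is deterministic and $\mathbb EG_1=0$.

Let $H_0$ be a fixed Lipschitz function on $[0,1]$, equal to one near $\tau$ and zero at both endpoints. For a large constant $K$, let $H_1$ equal one on $|y-\tau|\le K\sigma$, vanish on $|y-\tau|\ge2K\sigma$, and be linear between. For $|x|\le Kt/\sigma$ put

$$G_0=-(\mathbb E\zeta)H_0,\qquad G_1=-(\zeta-\mathbb E\zeta)H_1 .$$

For $|x|>Kt/\sigma$ put $\mu=-\mathbb E\zeta/\mathbb E\zeta^2$ and $m=\max_\epsilon|\zeta|$, and set

$$G_0=0,\qquad G_1=-\zeta(1+\mu\zeta)\,\frac{H_1(y)}{1+\mu[y-\tau]_m},$$

where $[\cdot]_m$ denotes truncation to $[-m,m]$. In this second case (15) gives $|\mu|m\le C(K^{-1}+\sigma)$.

In both cases $\mathbb EG_1=0$, and $G_0+G_1=-\zeta$ at $y=\tau+\zeta$. For large $K$ and then small $\sigma$,

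$$|\partial_yG_1|\le C(K^{-1}+\sigma)\le\tfrac14,\qquad|\partial_yG_0|\le Ct\,\mathbf 1\{|x|\le Kt/\sigma\}\le\tfrac14 .$$

We obtain laws $P_\epsilon\in\mathcal P$ with quantile $\theta_\epsilon$ and density ratio in $[\frac12,\frac32]$. From now on $K$ is fixed.

*Indistinguishability.* Let $\bar P=\mathbb EP_\epsilon$, which has density $1+\partial_yG_0$ relative to $P_*$. Then

$$\mathrm{TV}(\bar P^n,P_*^n)^2\le n\,\chi^2(\bar P,P_*)\le Cnt^2(t/\sigma)^d .$$

Say that two observations collide if both have $|U_i-\tau|\le2K\sigma$ and their directions are within $4\delta$. On a sample without collisions, the likelihood factors under $P_\epsilon^n$ depend on disjoint sets of signs. The densities of $\mathbb EP_\epsilon^n$ and $\bar P^n$ therefore agree there. Hence

$$\mathrm{TV}(\mathbb EP_\epsilon^n,\bar P^n)\le\bar P^n\{\text{some collision}\}\le Cn^2\sigma^2\delta^{d-1}\le Cn^2\sigma^{(d+3)/2}.$$

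Choose $\sigma=c_1n^{-4/(d+3)}$ and $t=c_2(\sigma^d/n)^{1/(d+2)}$, with constants small enough that the two distances sum to at most $\varepsilon$. Since $d\ge6$, we have $t\le\sigma$ for large $n$. Honesty gives $\{T_n\ge t\}$ probability at least $1-\eta$ under every $P_\epsilon^n$. It therefore has probability at least $1-\eta-\varepsilon$ under $P_*^n$. ∎

We do not claim that this exponent is sharp, or that six is the first dimension in which the phenomenon occurs.

## 8 What it means for local calibration

Two-point indistinguishability gives the right order in the Hölder example of HLC. For upper thresholds under concavity, three questions have different answers.

- With Gaussian noise and one baseline to serve, the optimal excess has the order of the floor (Proposition 3).
- With Gaussian noise, $d\ge2$ and all baselines to serve, a floor of order $n^{-a}$ costs $n^{-b(a)+o(1)}$ in the worst case (Theorems 6 and 8). At regular baselines, dropping all knowledge of the noise and design does not change this exponent.
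- With unknown noise and $d\ge6$, the floor can be out of reach even when there is only one baseline to serve (Theorem 11).

A calculation showing that every dangerous alternative is detectable therefore does not show that a comparably sharp honest threshold exists. Different alternatives, and different baselines, may need different tests, and combining those tests can cost a power of $n$. The factor $n^{o(1)}$ in the second statement and the exact rate in the third remain open.

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Optimal area-sensitive bounds for polytope approximation. *Proc. 28th Symposium on Computational Geometry*.

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electron. J. Statist.* 12.

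Caffarelli, L. A. (1992). Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Datta, A., Mukherjee, S. and Sen, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Dümbgen, L. (2007). Confidence bands for convex median curves using sign-tests. *IMS Lecture Notes Monogr. Ser.* 55.

HLC. The source note on honest local coverage and the Le Cam testing floor. Manuscript.

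Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* 30.

Kwon, K. and Kwon, S. (2020). Adaptive inference in multivariate nonparametric regression models under monotonicity. arXiv:2011.14219.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *Advances in Neural Information Processing Systems* 34.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conference on Machine Learning*.
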